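# Exponentially Near-Optimal Long-Term Rehearsal Learning with a Rounded Quadratic Programming Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term *avoiding undesired future* (AUF) problem asks for alterations that bring the average outcome of $L$ rounds into a desired region with the largest probability. Du, Qin, Wang and Zhou proved that a noise-free quadratic program (QP) gives the best fixed sequence of alterations. Their theorem needs symmetric log-concave noise, a symmetric region, a full-rank system and unconstrained alterations.

We show that, for stable systems, these four conditions can be dropped at an exponentially small price, even against all feedback policies. The decision rule solves one small noise-free program and rounds its solution to a vertex of the feasible domain. For every polytope region and almost every long-run gain matrix, the resulting alteration loses at most $Ce^{-cn}$ in AUF probability when $n$ rounds remain. For an arbitrary convex body, this holds outside any fixed final fraction of the horizon. For polytopes and ellipsoids, with no condition on the gain matrix, the whole policy is within $\mathcal O(1/\sqrt L)$ of a decision-maker who knows all the noise in advance, and this rate is optimal. Without rounding, a constant amount of probability can be lost.

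## 1 Introduction

A model that predicts a bad outcome is most useful when it also indicates how to avert that outcome. Zhou [2] called this the AUF problem, and *rehearsal learning* [3] addresses it with a structural model of the influence relations among variables.

Consider a fund that wants its average return and exposure over a year to end in a prescribed region. The allocation weights lie in a simplex, the shocks are skewed, and the region has no center of symmetry. The manager also sees each period's result before choosing the next allocation.

The closest result is the main theorem of Du et al. [1, Thm. 3.4]. It states that moving the mean outcome to the center of the region, which is a QP, maximizes the AUF probability among fixed sequences of alterations. Three difficulties keep it from covering the fund:

- (i) With bounded alterations or a rank-deficient system, the center may be unreachable. The QP can then be suboptimal [1, Appx. A].
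- (ii) Without symmetry, the best mean depends on the noise law.
- (iii) The best feedback policy is defined by a dynamic program over the whole horizon.

We show that these difficulties are essentially confined to the last rounds. The key step is an exchange argument. When success is in doubt, almost all successful trajectories of an optimal policy have nearly the same average alteration, and a noise-free program identifies it. A vertex that has substantial weight in this average can be applied now, and the difference can be repaid later without knowledge of future noise.

The paper makes four contributions.

1. We prove that the rounded program is exponentially close to optimal among all feedback policies, with constraints and without symmetry, log-concavity or full row rank (Thm. 3.5(b)). For polytopes, only the last $\mathcal O(\log(1/\epsilon))$ rounds need dynamic programming to reach accuracy $\epsilon$ (Cor. 3.6).
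2. Under the assumptions of [1], we strengthen exact optimality from fixed sequences to feedback policies (Thm. 3.5(a)).
3. We bound the gap between a clairvoyant and a policy that never uses the noise law (Thm. 3.7).
4. We show that the rate $1/\sqrt L$ of this gap is optimal, and that fixed sequences and the unrounded QP can both lose a constant (Prop. 5.1).

## 2 Preliminaries

We use the linear structural rehearsal model of [1],
$$\mathbf V_t=\mathbf A\mathbf V_t+\mathbf B\mathbf V_{t-1}+\varepsilon_t,\qquad t=1,\dots,L.$$
Our $L$ counts the rounds and corresponds to $L+1$ in [1]. The vector $\mathbf V_t$ contains a context $\mathbf X_t$, alterable variables $\mathbf Z_t\in\mathbb R^m$ and an outcome $\mathbf Y_t\in\mathbb R^d$. Within a round, context variables are influenced only by context variables. The decision-maker sees the past and $\mathbf X_t$, and then sets $\mathbf Z_t$ to a value in a domain $\Delta$.

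Let $E_z,E_y$ be the coordinate embeddings of $\mathbf Z,\mathbf Y$, and let $\Pi$ be the projection onto the unaltered coordinates. An alteration removes the equations of $\mathbf Z_t$. As in [1], $I-\Pi\mathbf A$ is assumed invertible, so
$$\mathbf V_t=\Gamma\mathbf V_{t-1}+J(E_z\mathbf Z_t+\varepsilon_t'+\varepsilon_t''),\qquad J=(I-\Pi\mathbf A)^{-1},\quad \Gamma=J\Pi\mathbf B.\tag{1}$$
Here $\varepsilon'_t$ is the context noise, revealed before the decision, and $\varepsilon_t''=\Pi\varepsilon_t-\varepsilon_t'$ is revealed after it. All these vectors are independent and centered, with laws that do not depend on $t$.

The desired region $\mathcal S$ is closed and convex, and $s\in\mathcal S$ is a reference point. We write $\mathcal S_0=\mathcal S-s$ and $\bar{\mathbf Y}=\frac1L\sum_t\mathbf Y_t$. The AUF probability of a policy is $\mathbb P_{\rm AUF}=\mathbb P(\bar{\mathbf Y}\in\mathcal S)$.

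Positive constants $C,c$ may change from line to line. They depend on the model, the noise law, $\Delta$ and $\mathcal S_0$. They never depend on $L$, the round, the history or the location $s$.

## 3 The proposed approach

Sec. 3.1 defines the loss of an alteration against the best feedback policy. Sec. 3.2 gives the reformulation and the main theorem. Sec. 3.3 turns it into a method, which Sec. 3.4 compares with a clairvoyant. The proofs are in Appx. C.

### 3.1 Formulation

From now on, rounds are indexed by the number $n=L-t+1$ of remaining decisions, and $z_n$ denotes the alteration in that round.

**Proposition 3.1.** *Let $P_n=E_y^{\mathsf T}\sum_{i=0}^{n-1}\Gamma^iJ$ with $P_0=0$. Put $G_n=P_nE_z$ and $w_n=P_n\varepsilon_t''+P_{n-1}\varepsilon_{t+1}'$. There is a vector $\xi_L$, known at the first decision, such that*
$$\xi_{n-1}=\xi_n+G_nz_n+w_n\tag{2}$$
*ends at $\xi_0=L(\bar{\mathbf Y}-s)$. When $z_n$ is chosen, $\xi_n$ is known, and $w_n,\dots,w_1$ are independent of each other and of the history.*

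A *feedback policy* chooses $z_n$ as any measurable, possibly randomized, function of the history. The optimal probability $\Phi_n$ satisfies
$$\Phi_0=\mathbb 1_{L\mathcal S_0},\qquad Q_n(\xi,z)=\mathbb E\,\Phi_{n-1}(\xi+G_nz+w_n),\qquad \Phi_n(\xi)=\sup_{z\in\Delta}Q_n(\xi,z).$$
The *loss* of an alteration is $\Lambda_n(\xi,z)=\Phi_n(\xi)-Q_n(\xi,z)\ge0$. It is the AUF probability given up by choosing $z$ now. Telescoping $\mathbb E\,\Phi_n(\xi_n)$ shows that every feedback policy satisfies
$$\Phi_L(\xi_L)-\mathbb P_{\rm AUF}=\sum_{n=1}^L\mathbb E\,\Lambda_n(\xi_n,z_n).\tag{3}$$

### 3.2 Rounded QP reformulation of the AUF problem

In this notation, the QP of [1] at the state $\xi$ is
$$\min_{z_n,\dots,z_1}\ \Big|\xi+\sum_{k=1}^nG_kz_k\Big|^2.\tag{4}$$
The "unique targets" assumption of [1] says that $[G_1\ \cdots\ G_n]$ has rank $d$. Without constraints, the minimum is then zero. Our general setting is as follows.

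**Assumption 3.2.**

1. **(Stable system)** The spectral radius of $\Gamma$ is below one. Each of $\varepsilon_t'$ and $\varepsilon_t''$ has a finite exponential moment and a density of bounded variation on its coordinate subspace.
2. **(Bounded alterations)** $\Delta=\Delta^1\times\dots\times\Delta^q$, where each $\Delta^i$ is a simplex.
3. **(Convex $\mathcal S$)** $\mathcal S$ is compact and convex, with $s$ in its interior. If $\mathcal S$ is an ellipsoid, $s$ is its center.

**Remark.** The first item allows every log-concave density, symmetric or not, and every finite mixture of such densities. The second covers boxes, since an interval is a simplex, and allocation weights. The number $m$ of alterable variables may be smaller than $d$.

Stability gives a *long-run gain* $G=\lim_nG_n$. Let $g(y)=\inf\{r>0:y\in r\mathcal S_0\}$ be the gauge of the region, so that success means $g(\xi_0)\le L$. We replace Eq. (4) by
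$$h_n(\xi)=\min_{x\in\Delta}\ g(\xi+nGx).\tag{5}$$
This convex program has $m$ variables whatever the horizon. It is a QP for an ellipsoid, after squaring, and a linear program for a polytope.

For $x\in\Delta$, let $\operatorname{round}(x)$ select in each $\Delta^i$ a vertex at which $x$ has the largest barycentric coordinate. For a box this is a nearest corner. All ties are broken in a fixed measurable way.

**Definition 3.3.** The gain $G$ is *regular* if, for every $b\in\mathbb R^d$ with $\min_{x\in\Delta}g(b+Gx)=1$, the minimizer is unique.

Thus, when a translate of $G\Delta$ touches the region without entering its interior, only one alteration realizes the contact. For a scalar outcome and a box, this says that each alterable variable has a nonzero long-run effect.

**Proposition 3.4.** *For all $\Delta$ and $\mathcal S$ as in Ass. 3.2, Lebesgue-almost every $G\in\mathbb R^{d\times m}$ is regular.*

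**Theorem 3.5.**

**(a)** *Let $\Delta=\mathbb R^m$, let $\mathcal S$ be symmetric about $s$, and let the noise be symmetric and log-concave. If $(z_n,\dots,z_1)$ attains the value zero in Eq. (4), then $\Lambda_n(\xi,z_n)=0$.*

**(b)** *Let Ass. 3.2 hold and let $G$ be regular. For every $\alpha\in(0,1]$ there is $c(\alpha)>0$ with the following property. For all $L$, all $n\in[\alpha L,L]$, all $\xi$, and every $\hat x\in\Delta$ that solves Eq. (5) up to an additive error $c(\alpha)n$,*
$$\Lambda_n\big(\xi,\operatorname{round}(\hat x)\big)\le Ce^{-c(\alpha)n}.$$
*If $\mathcal S$ is a polytope, one can take $c(\alpha)=c$, so the bound holds for all $1\le n\le L$. If $\mathcal S$ is an ellipsoid, one can take $c(\alpha)=c\alpha^2$.*

Part (a) contains Thm. 3.4 of [1]. Its proof uses only Eq. (2), so we may take $w_L=\dots=w_2=0$ and let $w_1$ be the total noise. A plan of value zero then has zero loss in every round, and it is optimal by Eq. (3).

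Part (b) is the main new statement. The alteration is computed without the noise law, whereas the competing policy may use it fully. The tolerance also accommodates estimated parameters. For a polytope, it suffices that $|\hat\xi-\xi|/n$ and $\|\hat G-G\|$ are below a fixed threshold.

### 3.3 A rehearsal learning method based on the reformulation

**Algorithm 1** Rounded multi-round rehearsal

**Input:** horizon $L$, structural parameters, $\Delta$, $\mathcal S$, and an integer $0\le k\le L$.

1. For $n=L,\dots,k+1$, compute $\xi_n$, find a minimizer $\hat x_n$ of Eq. (5), and execute $\operatorname{round}(\hat x_n)$.
2. If $k>0$, finish with one of two endings.
   - *Optimal ending:* execute a maximizer of $Q_n(\xi_n,\cdot)$ for $n=k,\dots,1$.
   - *Frozen ending:* find a minimizer $\hat x_k$ of Eq. (5) and execute it in all remaining rounds.

Only the optimal ending uses the noise law. Inserting Thm. 3.5(b) into Eq. (3) gives its guarantee.

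**Corollary 3.6.** *Let Ass. 3.2 hold and let $G$ be regular. With the optimal ending,*
$$\Phi_L(\xi_L)-\mathbb P_{\rm AUF}\le\begin{cases}Ce^{-ck}&\text{for a polytope},\\ CL\,e^{-ck^3/L^2}&\text{for an ellipsoid},\\ CL\,e^{-c(\alpha)k}&\text{for any convex body, if }k\ge\alpha L.\end{cases}$$

For a polytope, an $\epsilon$-optimal feedback policy therefore consists of at most $L$ small linear programs and a dynamic program with $\mathcal O(\log(1/\epsilon))$ stages.

### 3.4 Theoretical analysis

A *clairvoyant* sees all the noise before acting. Let $g_{\rm cl}$ be the smallest value of $g(\bar{\mathbf Y}-s)$ that it can attain, and let $\mathbb P_{\rm cl}=\mathbb P(g_{\rm cl}\le1)$. No feedback policy exceeds $\mathbb P_{\rm cl}$.

**Theorem 3.7.** *Let Ass. 3.2 hold.*

**(a)** *If $\mathcal S$ is a polytope or an ellipsoid, then for every $G$, Alg. 1 with $k=0$ satisfies*
$$\mathbb P_{\rm cl}-\mathbb P_{\rm AUF}\le\frac C{\sqrt L},\qquad \mathbb E\big(g(\bar{\mathbf Y}-s)-g_{\rm cl}\big)^2\le\frac C{L^2}.$$

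**(b)** *Let $\mathcal S$ be any convex body, let $G$ be regular, and let $0<\alpha\le1/4$. For all $L\ge L_0(\alpha)$, Alg. 1 with $k=\lceil\alpha L\rceil$ and the frozen ending satisfies $\mathbb P_{\rm cl}-\mathbb P_{\rm AUF}\le C\sqrt\alpha$.*

The second bound in (a) carries the $L^{-2}$ rate of [1, Thm. 3.5] from scalar unconstrained problems to constrained problems of any dimension and rank.

## 4 Related work

We discuss rehearsal learning and two neighboring areas.

**Rehearsal learning.** Qin et al. [3] introduced structural rehearsal models. Exact optimality is known for a single round with Gaussian noise under the CARE condition [4], and for fixed sequences under the assumptions of [1]. The later nonparametric method [5] optimizes a smoothed single-round objective. These works do not bound the gap to the best long-term feedback policy.

**Stochastic reachability.** Vinod and Oishi [6] proved that the optimal probability of reaching a convex target is log-concave in the state, for linear systems with log-concave noise. Thm. 3.5(a) is a short consequence of that idea and symmetry. Their convex programs over fixed sequences [7] give lower bounds on the feedback optimum. Prop. 5.1 shows that such bounds can be off by a constant.

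**Re-solving in online decision-making.** Solving a fluid program and taking its most frequent action is due to Vera and Banerjee [8]. Banerjee and Freund [9] extended this approach to objectives that depend on aggregate action counts. Both obtain constant loss against the hindsight optimum by *compensated coupling*. Our rounding rule is theirs, and Thm. 3.7 adapts their argument to lagged systems and a probability objective. The failure of unrounded re-solving has an analogue in revenue management [10].

A comparison with hindsight cannot certify a gap below order $1/\sqrt L$ here (Prop. 5.1). Thm. 3.5(b) passes this barrier by modifying the optimal feedback policy itself, in the spirit of interchange arguments in scheduling. Exponentially small gaps are known for restless bandits as the number of arms grows, when a nondegenerate fluid relaxation is nearly exact [11]. Our bound also holds in instances where even the clairvoyant relaxation is polynomially far from the optimum.

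## 5 An illustrative example

We report no numerical experiments and instead solve one instance analytically. Let $\mathbf Y_t=(\mathbf Z_t,0)+\varepsilon_t$ with standard Gaussian noise in $\mathbb R^2$. Let $\Delta=[-1,1]$, and let $\mathcal S$ be the unit $\ell_1$-ball centered at $s=(-1,-1)$. Ass. 3.2 holds and the gain is regular.

**Proposition 5.1.** *In this instance the following statements hold.*

**(a)** *As $L\to\infty$, the AUF probability of Alg. 1 with $k=0$ tends to $3/8$. That of the best fixed sequence tends to $1/4$.*

**(b)** *For large $L$, every feedback policy has $\mathbb P_{\rm cl}-\mathbb P_{\rm AUF}\ge c/\sqrt L$.*

**(c)** *For large $L$, every policy that executes the unrounded $\hat x_n$ whenever $n\ge L/2$ has $\Phi_L(\xi_L)-\mathbb P_{\rm AUF}\ge c$.*

Here $\hat x_n$ is also the first alteration of the minimum-norm solution of Eq. (4) over $\Delta^n$. Part (c) therefore applies to the direct constrained version of the far-sighted method of [1].

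## 6 Conclusion

The noise-free reformulation of long-term AUF remains accurate well beyond the symmetric, full-rank and unconstrained setting, provided that its solution is rounded. Away from the end of the horizon, it is exponentially close to the best feedback policy. Over the whole horizon, for polytopes and ellipsoids, it approaches a clairvoyant at the best possible worst-case rate.

## A Discussion of our approach

Thm. 3.5(b) gives near-optimality, and it says little when few rounds remain. The single-round counterexample in [1, Appx. A] shows why an error term is to be expected. Stability and compactness are not required in [1], which is why Thm. 3.5 has two parts.

The constants depend on the noise scale and on the conditioning of the instance, and they may be large. For a general convex body, $c(\alpha)$ comes from a compactness argument. A sparse rehearsal graph can force $G$ to be irregular. Thm. 3.7(a) still applies in that case, but we do not know whether the exponential bound does.

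## B Cited results

Besides Bernstein's inequality and Donsker's theorem, we use four results.

**Lemma B.1** (Prékopa [12]). *Integrating a log-concave function over some of its variables gives a log-concave function.*

**Lemma B.2** (Hoffman [13]). *For every matrix $M$ there is $\kappa$ such that $\operatorname{dist}(x,\{y:My\le b\})\le\kappa|(Mx-b)_+|$ for all $x$ and all $b$ for which this set is nonempty.*

**Lemma B.3** (Ewald–Larman–Rogers and Zalgaller; see [14, Sec. 2.3]). *Let $K\subset\mathbb R^d$ be a convex body and $1\le j<d$. For Haar-almost every $j$-dimensional subspace, each translate that meets $K$ but not its interior meets $K$ in exactly one point.*

**Lemma B.4** (Bentkus [15], Ball [16]). *Let $X_k$ be independent centered vectors whose sum has invertible covariance $\Sigma$. On every convex set, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $C_d\sum_k\mathbb E|\Sigma^{-1/2}X_k|^3$. The set of points outside a convex set and within distance $r$ of it has standard Gaussian measure at most $C_dr$.*

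## C Proofs

### C.1 Proof of Prop. 3.1 and basic estimates

Iterating Eq. (1) and summing gives
$$\sum_{t=1}^L\mathbf Y_t=E_y^{\mathsf T}\sum_{t=1}^L\Gamma^t\mathbf V_0+\sum_{t=1}^LP_{L-t+1}(E_z\mathbf Z_t+\varepsilon'_t+\varepsilon''_t).$$
Let $\xi_L$ be the first term on the right plus $P_L\varepsilon_1'-Ls$. The remaining terms add up to $\sum_n(G_nz_n+w_n)$. The $w_n$ involve disjoint noise blocks, and $w_n$ is revealed between the choices of $z_n$ and $z_{n-1}$. ∎

Put $W_n=w_1+\dots+w_n$. Under Ass. 3.2, $g$ is $\ell$-Lipschitz for some $\ell$, and the following estimates hold.

**(E1)** There is $\rho\in(0,1)$ with $\|G_n-G\|\le C\rho^n$, by stability. Hence, for any feasible alterations with average $\bar x=\frac1n\sum_{k\le n}z_k$,
$$|\xi_0-(\xi_n+nG\bar x+W_n)|\le C.$$

**(E2)** For each fixed $C_0$ and all $0<\tau\le n$, we have $\mathbb P(\ell|W_n|+C_0>\tau)\le Ce^{-c\tau^2/n}$. For $\tau\ge2C_0$ this is Bernstein's inequality, since the $P_n$ are bounded. For smaller $\tau$ it holds after enlarging $C$.

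**(E3)** The total variation distance between $w_1$ and $w_1+y$ is at most $C|y|$. To see this, note that the coordinate subspace of $\varepsilon''$ is invariant under $I-\Pi\mathbf A$. So $J$ maps it onto itself, and $w_1=E_y^{\mathsf T}J\varepsilon_L''$ is a surjective linear image of $\varepsilon_L''$. A density of bounded variation has the stated property, and surjective linear maps preserve it.

**(E4)** $\operatorname{Cov}(w_n)$ converges to a positive definite matrix. Indeed, $P_n\to P=E_y^{\mathsf T}(I-\Pi\mathbf A-\Pi\mathbf B)^{-1}$, and the inverse maps the range of $\Pi$ onto itself. Since $\Pi\varepsilon_t$ has a density on that range, the limit $P\operatorname{Cov}(\Pi\varepsilon_t)P^{\mathsf T}$ has rank $d$.

Let $f(b)=\min_{x\in\Delta}g(b+Gx)$, which is $\ell$-Lipschitz. If $f(b)=r>0$, then $b+G\Delta$ misses the interior of $r\mathcal S_0$. Separation gives a linear functional $\nu$ with
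$$\max_{\mathcal S_0}\nu=1,\qquad \nu\ge r\ \text{ on } b+G\Delta.\tag{6}$$

Finally, put $\theta=1/(2m+2)$. Each vertex selected by $\operatorname{round}(x)$ has barycentric coordinate at least $2\theta$ in $x$. Fix $\delta>0$ so that points of $\Delta$ within distance $\delta$ have barycentric coordinates within $\theta$ of each other.

### C.2 Proof of Prop. 3.4

Draw $G$ with independent standard Gaussian entries. Suppose that $f(b)=1$ has distinct minimizers $x,x'$, and take $\nu$ from Eq. (6). The set $\{y\in\Delta:\nu(b+Gy)=1\}$ is a face of $\Delta$ containing both. Its direction space $D$ has dimension $j\ge1$, and $GD\subset\ker\nu$.

There are finitely many faces. Almost surely, $G$ has maximal rank on each of their direction spaces. So $j<d$ and $G$ is injective on $D$.

The flat $b+Gx+GD$ then misses the interior of $\mathcal S_0$ and contains two distinct points of $\mathcal S_0$. For each fixed face of dimension below $d$, the subspace $GD$ is Haar distributed. By Lemma B.3, this event has probability zero. ∎

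### C.3 Proof of Thm. 3.5

**Part (a).** Let $R_n$ be the range of $[G_1\ \cdots\ G_n]$, with $R_0=\{0\}$. We claim that $\Phi_n$ is even, log-concave and invariant under translations by $R_n$. This holds for $n=0$.

Assume the claim for $n-1$, and put $\Psi(y)=\mathbb E\,\Phi_{n-1}(y+w_n)$. This function is even and $R_{n-1}$-invariant. It is log-concave by Lemma B.1, applied on the subspace supporting $w_n$. Taking the supremum of $\Psi(\xi+G_nz)$ over $z\in\mathbb R^m$ preserves these properties and adds invariance under the range of $G_n$. This proves the claim.

An even log-concave function is largest at the origin. A plan of value zero has $\xi+G_nz_n\in R_{n-1}$. Hence $Q_n(\xi,z_n)=\Psi(0)\ge\Phi_n(\xi)$. ∎

**Part (b)** needs three lemmas. By (E3), the functions $Q_n$ are continuous for $n\ge1$, so an optimal feedback policy exists.

**Lemma C.1** (Exchange). *Let $v=(v^1,\dots,v^q)$ be a vertex of $\Delta$, and let $\lambda_i(x)$ be the barycentric coordinate of the $i$-th block of $x$ at $v^i$. Let $0<\tau\le n$. Suppose that every $x\in\Delta$ with $g(\xi+nGx)\le L+\tau$ has $\lambda_i(x)\ge\theta$ for all $i$. Then $\Lambda_n(\xi,v)\le Ce^{-c\tau^2/n}$.*

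*Proof.* We may assume $n\ge4/\theta$, since otherwise the bound holds with a large $C$. Run an optimal policy from $\xi_n=\xi$, and call its alterations $z_n,\dots,z_1$.

*Step 1: a second policy.* On the same noise, put $z_n'=v$. For $k=n-1,\dots,1$ and each block $i$, put
$$a_k^i=\min\Big\{\lambda_i(z_k),\ 1-\sum_{k<l<n}a_l^i\Big\},\qquad (z_k')^i=z_k^i+a_k^i\,(z_n^i-v^i).$$
The barycentric coordinate of $(z'_k)^i$ at $v^i$ is at least $\lambda_i(z_k)-a^i_k\ge0$. Its other coordinates are at least those of $z_k^i$. Thus $z_k'\in\Delta$.

Also, $z_k'$ depends only on $w_n,\dots,w_{k+1}$. So this is a feedback policy starting with $v$, and its success probability is at most $Q_n(\xi,v)$.

*Step 2: the exchange finishes early.* Let $E$ be the event that the optimal policy succeeds and that its average alteration $\bar x$ satisfies $g(\xi+nG\bar x)\le L+\tau$. By (E1) and (E2),
$$\mathbb P(E)\ge\Phi_n(\xi)-Ce^{-c\tau^2/n}.$$
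On $E$, the hypothesis gives $\sum_{k\le n}\lambda_i(z_k)=n\lambda_i(\bar x)\ge\theta n$. With $j=\lfloor\theta n/2\rfloor$, it follows that
$$\sum_{j<k<n}\lambda_i(z_k)\ge\theta n-j-1\ge1.$$
Hence $\sum_{j<k<n}a_k^i=1$ for every $i$, and $a_k^i=0$ for $k\le j$. Consequently $\sum_k(z_k'-z_k)=0$ on $E$, and the final states satisfy
$$|\xi_0'-\xi_0|=\Big|\sum_{j<k\le n}(G_k-G)(z_k'-z_k)\Big|\le C_1\rho^{j}$$
for a constant $C_1$.

*Step 3: the last noise absorbs the remainder.* Let $E'\supset E$ be the event $\{|\xi_0'-\xi_0|\le C_1\rho^j\}$. The vectors $\xi_0-w_1$ and $\xi_0'-w_1$ depend only on $w_n,\dots,w_2$, and therefore so does $E'$. Conditioning on these variables and applying (E3) gives
$$Q_n(\xi,v)\ge\mathbb P\big(E',\,g(\xi_0')\le L\big)\ge\mathbb P\big(E',\,g(\xi_0)\le L\big)-C\rho^j\ge\mathbb P(E)-C\rho^j.$$
Since $\rho^j\le Ce^{-cn}\le Ce^{-c\tau^2/n}$, the lemma follows. ∎

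For $0<\gamma\le1$, and with $\operatorname{diam}\emptyset=0$, define
$$\omega(\gamma)=\sup_{b:\ f(b)\ge1-\gamma}\operatorname{diam}\{x\in\Delta:g(b+Gx)\le1+\gamma\}.$$

**Lemma C.2.** *If $G$ is regular, then $\omega(\gamma)\to0$ as $\gamma\to0$. Moreover, $\omega(\gamma)\le C\gamma$ for a polytope, and $\omega(\gamma)\le C\sqrt\gamma$ for an ellipsoid.*

*Proof.* Suppose the first claim fails. Then there are $\gamma_j\to0$, vectors $b_j$, and pairs $x_j,x_j'$ in the corresponding sets whose distance is bounded below. The $b_j$ are bounded because $\mathcal S$ and $\Delta$ are. A subsequential limit gives $f(b)\ge1$ and two distinct points with $g(b+G\,\cdot)\le1$. This contradicts regularity.

For the rates, we may assume that $\gamma\le1/2$ and that the set is nonempty. Then $r=f(b)$ satisfies $|r-1|\le\gamma$. We first find $b'$ with $f(b')=1$ and $|b'-b|\le C\gamma$.

- If $r\ge1$, write $b+Gx=ry$ for a minimizer $x$ and some $y\in\mathcal S_0$. Then $f(b-(r-1)y)\le1$.
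- If $r<1$, take $\nu$ from Eq. (6) and $y\in\mathcal S_0$ with $\nu(y)=1$. Since $\nu\le g$, we have $f(b+(1-r)y)\ge1$.

In both cases, continuity of $f$ gives $b'$. Let $x^\circ$ be the unique minimizer at $b'$. Every $x$ in the set satisfies $g(b'+Gx)\le1+C\gamma$.

For a polytope, $\{x\in\Delta:g(b'+Gx)\le1\}=\{x^\circ\}$ is the solution set of a linear system whose matrix does not depend on $b'$. Lemma B.2 gives $|x-x^\circ|\le C\gamma$.

For an ellipsoid, $g$ is an inner-product norm. Optimality of $x^\circ$ gives
$$g(Gx-Gx^\circ)^2\le g(b'+Gx)^2-1\le C\gamma.$$
Lemma B.2, applied to $\{x\in\Delta:Gx=Gx^\circ\}=\{x^\circ\}$, gives $|x-x^\circ|\le C\sqrt\gamma$. ∎

**Lemma C.3.** *Let $\beta=n/L$, let $\gamma$ satisfy $\omega(\gamma)\le\delta\beta$, and put $\tau=\gamma L$. If $h_n(\xi)>L-\tau$, then $X=\{x\in\Delta:g(\xi+nGx)\le L+\tau\}$ has diameter at most $\delta$.*

*Proof.* Let $x^*$ minimize Eq. (5), and put $b=\xi/L-(1-\beta)Gx^*$. Then
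$$(\xi+nGx)/L=b+G\big(x^*+\beta(x-x^*)\big).$$
So $x^*$ minimizes $g(b+G\,\cdot)$ over $x^*+\beta(\Delta-x^*)$. By convexity, it also minimizes this function over $\Delta$. Hence $f(b)=h_n(\xi)/L>1-\gamma$.

The set $x^*+\beta(X-x^*)$ lies in $\{x\in\Delta:g(b+Gx)\le1+\gamma\}$. Therefore $\beta\operatorname{diam}X\le\omega(\gamma)\le\delta\beta$. ∎

*Proof of Thm. 3.5(b).* Let $\beta=n/L\ge\alpha$. By Lemma C.2, we can choose $\gamma\in(0,\beta]$ with $\omega(\gamma)\le\delta\beta$ as follows.

- For a general body, take $\gamma=\gamma(\alpha)\le\alpha$ with $\omega(\gamma)\le\delta\alpha$.
- For a polytope, take $\gamma=c\beta$.
- For an ellipsoid, take $\gamma=c\beta^2$.

Put $\tau=\gamma L\le n$. In the three cases, $\tau/n$ is at least $\gamma(\alpha)$, $c$ and $c\alpha$, respectively. Let $c(\alpha)$ be a small multiple of the square of this lower bound. Then $\hat x$ is optimal up to $\tau/2$. It remains to prove $\Lambda_n(\xi,v)\le Ce^{-c\tau^2/n}$ for $v=\operatorname{round}(\hat x)$.

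Suppose first that $h_n(\xi)\le L-\tau$. Execute $v$, and then execute a fixed exact minimizer of Eq. (5) in all later rounds. By (E1), $g(\xi_0)\le L-\tau+\ell|W_n|+C$. By (E2), $Q_n(\xi,v)\ge1-Ce^{-c\tau^2/n}$, which suffices.

Now suppose that $h_n(\xi)>L-\tau$. Let $x\in\Delta$ satisfy $g(\xi+nGx)\le L+\tau/2$. Then $g(\xi+nG\hat x)\le L+\tau$, so both $x$ and $\hat x$ lie in $X$. Lemma C.3 gives $|x-\hat x|\le\delta$, and hence $\lambda_i(x)\ge2\theta-\theta=\theta$ for every $i$. Lemma C.1, applied with $\tau/2$, completes the proof. ∎

### C.4 Proof of Thm. 3.7

Following [8, 9], we track the hindsight value $H_n=h_n(\xi_n+W_n)$ along the trajectory, with $H_0=g(\xi_0)$. By (E1), $|H_L-Lg_{\rm cl}|\le C$.

Let $x$ attain the minimum defining $H_n$, and let $\lambda_i$ refer to the vertex $z_n=\operatorname{round}(\hat x_n)$. There is a constant $C_2$ such that
$$H_{n-1}-H_n\le\begin{cases}C_2&\text{always},\\ C_2\rho^n&\text{if }n\ge1/\theta\text{ and }|x-\hat x_n|\le\delta.\end{cases}\tag{7}$$
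For the first bound, use $x$ again in $H_{n-1}$. The argument of $g$ changes by $G_nz_n-Gx$. For the second, $\lambda_i(x)\ge\theta\ge1/n$ implies $(nx-z_n)/(n-1)\in\Delta$. Using this point changes the argument by $(G_n-G)z_n$.

**Lemma C.4.** *If $R\ge0$ is a function of $w_1,\dots,w_{\lfloor L/2\rfloor}$, then $\mathbb P(|H_L-L|\le R)\le C(1+\mathbb ER)/\sqrt L$.*

*Proof.* Condition on these variables. We may assume that $L$ is large and $R+1\le L$, since otherwise the conditional bound is trivial. For $r\ge0$, the set $K_r=\{y:h_L(y)\le r\}=r\mathcal S_0-LG\Delta$ is convex, and
$$K_{L+R}=K_{L-R-1}+(2R+1)\mathcal S_0.$$
The event implies $\xi_L+W_L\in K_{L+R}\setminus K_{L-R-1}$. By (E4), the sum of the remaining noise terms has covariance at least $cL\,I$. Their third moments are bounded. Lemma B.4 bounds the conditional probability by $C(1+R)/\sqrt L$. ∎

**Part (a).** We claim that if $\hat x$ minimizes $g(b+G\,\cdot)$ over $\Delta$, then some minimizer at $b'$ lies within $C|b-b'|$ of $\hat x$.

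For a polytope, $g(b'+G\hat x)\le f(b')+2\ell|b-b'|$, and Lemma B.2 applies. For an ellipsoid, the minimizers at $b$ form the set $\{x\in\Delta:Gx=p(b)\}$, where $p(b)$ is the projection of $-b$ onto $G\Delta$ in the norm $g$. The map $p$ is Lipschitz, so Lemma B.2 applies again.

Take $b=\xi_n/n$ and $b'=b+W_n/n$. The second case of Eq. (7) is then available whenever $n\ge1/\theta$ and $|W_n|\le c_0n$, for a constant $c_0>0$. With $N=\#\{n\le L:|W_n|>c_0n\}$, summation gives
$$g(\xi_0)\le H_L+C(1+N).$$
By (E2), $\mathbb P(N\ge j)\le\sum_{n\ge j}Ce^{-cn}$, so $\mathbb EN^2\le C$. Since $0\le g(\xi_0)-Lg_{\rm cl}\le C(1+N)$, the second bound of the theorem follows.

If the clairvoyant succeeds and the algorithm fails, then $|H_L-L|\le C(1+N)$. Let $N'$ count only the indices $n\le L/2$. Then $\mathbb P(N\ne N')\le Ce^{-cL}$, and Lemma C.4 with $R=C(1+N')$ gives the first bound. ∎

**Part (b).** Choose $\gamma\le\alpha$ with $\omega(\gamma)\le\delta\alpha$, put $\tau=\gamma L$, and let $L$ be large. By Bernstein's inequality, $\ell\max_n|W_n|\le\tau/8$ outside an event of probability $CLe^{-c\gamma^2L}$. Assume that this bound holds and that the clairvoyant succeeds, so that $H_L\le L+C$.

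Put $M=\max\{H_L,L-\tau/2\}$. We show by downward induction that
$$H_n\le M+C_2\sum_{j>n}\rho^j\qquad(k\le n\le L).$$
This is clear for $n=L$. Suppose it holds for some $n>k$.

- If $h_n(\xi_n)\le L-\tau$, then $H_{n-1}\le L-7\tau/8+C_2\le M$.
- Otherwise, a minimizer $x$ for $H_n$ satisfies $g(\xi_n+nGx)\le H_n+\tau/8\le L+\tau$. So $x$ and $\hat x_n$ lie in the set $X$ of Lemma C.3, and the second case of Eq. (7) applies.

The frozen ending gives
$$g(\xi_0)\le h_k(\xi_k)+\ell|W_k|+C\le M+2\ell|W_k|+C.$$
Since $2\ell|W_k|\le\tau/4$, failure forces $M=H_L$ and $|H_L-L|\le C+2\ell|W_k|$. We have $k\le L/2$ and $\mathbb E|W_k|\le C\sqrt k$. Lemma C.4 therefore bounds the gap by $C\sqrt{k/L}+CLe^{-c\gamma^2L}$, which is at most $C\sqrt\alpha$ for large $L$. ∎

### C.5 Proof of Prop. 5.1

Here $\xi_L=(L,L)$. Write $W_L=(W^1,W^2)$ and $u=\sum_n(z_n+1)\in[0,2L]$. If $|W_L|\le L$, which fails with exponentially small probability, success is equivalent to
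$$|u+W^1|\le-W^2.$$

**Part (a).** When $|W_L|\le L$, the clairvoyant succeeds exactly if $\max\{W^1,0\}\le-W^2$. This is a planar sector of angle $3\pi/4$, so $\mathbb P_{\rm cl}\to3/8$. Thm. 3.7(a) gives the same limit for Alg. 1.

For a fixed sequence, $u$ is constant. Conditioning on $W^2$ shows that $u=0$ is best. The resulting sector has angle $\pi/2$, which gives the limit $1/4$.

**Part (b).** Let $\zeta$ be the first coordinate of $w_1$. The event
$$\{-1/2\le W^2\le0,\ \ -L/2\le W^1-\zeta\le-2\}$$
has probability at least $c/\sqrt L$. Neither this event nor $u$ depends on $\zeta$.

Condition on everything except $\zeta$. With probability at least $\mathbb P(|\zeta|\le2)-\mathbb P(|\zeta|\le1/2)>0$, both $|\zeta|\le2$ and $|u+W^1|>1/2$ hold. On the displayed event the policy then fails, while the clairvoyant succeeds with $u=-W^1$.

**Part (c).** Put $u_n=\sum_{k>n}(z_k+1)\le u$, and let $B_n$ be the first coordinate of $\sum_{k>n}w_k$. The first coordinate of $\xi_n$ is $n+u_n+B_n$. So $\hat x_n+1$ equals $-(u_n+B_n)/n$ clipped to $[0,2]$.

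Consider the event that
$$B_n\le-\sqrt L\ \text{ for all }n\in[L/2,3L/4],\qquad 0\le W^1\le\frac{\sqrt L}{32}\le-W^2\le\frac{\sqrt L}{16}.$$
By Donsker's theorem, its probability is at least some $c>0$ for large $L$. On this event the clairvoyant succeeds with $u=0$.

If the policy also succeeded, then $u\le\sqrt L/16$. This would give $z_n+1\ge1/(2\sqrt L)$ for every $n\in[L/2,3L/4]$. Hence $u\ge(L/4-1)/(2\sqrt L)>\sqrt L/16$, a contradiction.

Thus $\mathbb P_{\rm cl}-\mathbb P_{\rm AUF}\ge c$. Since $\Phi_L(\xi_L)\ge\mathbb P_{\rm cl}-C/\sqrt L$ by Thm. 3.7(a), the claim follows. ∎
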